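# On the Measurement Dependence Needed to Explain Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local hidden-variable model can reproduce any Bell experiment if its hidden variable is correlated with the measurement settings. The standard price of such an explanation is the mutual information between the two. For projective measurements on one singlet, 0.0663 bits suffice. We determine the price of every bipartite pure state up to a lower-order term: if the entanglement entropy is $E$, the hardest experiment costs between $E-O(\log^2(E+3))$ and $E$ bits, in every dimension. The asymptotic price is therefore exactly one bit per singlet, and the same holds for the statistical strength of the best Bell test. The lower bound parallels a principle from domain adaptation, that a shift in label distributions forces a shift in the representation. We obtain a nearly maximal label shift from a new Bell test, which $n$ singlets pass with probability at least $1-1/n^2$ and classical players with probability $2^{-n+O(\log^2 n)}$. This test uses correlated settings, and necessarily so: with independent settings we show that the asymptotic price lies between $E/6$ and $E/2$.

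## 1 Introduction

Bell's theorem assumes that the hidden variable has the same distribution under every choice of measurements. Barrett and Gisin (2011) and Hall (2011) quantified departures from this assumption by the mutual information between the hidden variable and the settings. A small departure goes a long way. Hall's model reproduces all projective measurements on a singlet with at most 0.0663 bits, however the settings are distributed.

Much less is known about larger systems. Entanglement gives an upper bound on the price, but there are reasons to expect this bound to be loose. It exceeds Hall's figure by a factor of fifteen, and several measures of nonlocality favor less entangled states (Acín et al., 2005; Méthot and Scarani, 2007). This paper addresses the following question:

> *How much must a local hidden variable know about the settings in order to explain every experiment on a given entangled state?*

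An equivalent question, in the framework of van Dam et al. (2005), is how much evidence against local realism one trial on that state can provide. We answer both to leading order for all pure states. The answer is the entanglement entropy. For $n$ singlets, the best lower bound that we can extract from published Bell tests is about $0.09n$. We prove $n-O(\log^2 n)$.

One step of our argument resembles a result of Zhao et al. (2019) on invariant representations. They observed that when one predictor serves two domains, the data processing inequality turns a difference in label distributions into a lower bound on the difference in representations. A hidden variable is a representation, and Bell's assumption says that it is invariant. We compare an experiment with a copy in which the hidden variable has been made independent of the settings, and design a label whose distribution differs as much as possible between the two. The construction of this label is our main technical contribution.

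We also study experiments in which the two settings are chosen independently. We prove that they lose at least half of the price, but we determine their rate only within a factor of three.

## 2 Preliminary

**Notations.** Logarithms are in base 2, and Hilbert spaces are finite-dimensional. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, classical or quantum. The entanglement entropy of a pure state $\psi=\sum_u\sqrt{\lambda_u}|u\rangle|u\rangle$ is $E(\psi)=H(\lambda)$. Up to local unitaries, $n$ singlets form the state $\Phi_n=2^{-n/2}\sum_{u\in\mathbb F_2^n}|u\rangle|u\rangle$.

### 2.1 Problem Setup

An *experiment* on a bipartite state $\rho$ consists of a finite family of measurements (finite-outcome POVMs) for each of Alice and Bob, and a distribution of the pair of settings $W=(X,Y)$. Let $P_{xy}$ be the Born distribution of the outcomes under settings $(x,y)$.

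A *local model* consists of a variable $Z$, whose law may depend on $W$, and responses
$$A=h_A(X,Z),\qquad B=h_B(Y,Z).$$
Local randomness can be included in $Z$ without changing $I(W;Z)$. The model is *exact* if $(A,B)\sim P_{xy}$ given $W=(x,y)$. It is *invariant* if the law of $Z$ does not depend on $W$.

**Definition 2.1.** The *cost* of an experiment is the infimum of $I(W;Z)$ over exact local models. Let $C(\rho)$ be the supremum of the cost over all experiments on $\rho$. Let $C_{\rm ind}(\rho)$ be the supremum over experiments with $X$ and $Y$ independent.

A *test* is an experiment together with a possibly randomized rule that maps $(X,Y,A,B)$ to pass or fail. Its *classical value* $\omega$ is the largest pass probability of an invariant model. By convexity, this is attained by deterministic responses $a(x)$ and $b(y)$.

### 2.2 A Two-Domain Model for Bell Experiments

Let $d_{\rm JS}$ be the square root of the Jensen–Shannon divergence.

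**Theorem 2.1 (Zhao et al., 2019).** Suppose one hypothesis predicts a binary label $L$ from a representation $Z$ on two domains $\mathcal D_S$ and $\mathcal D_T$, with errors $\varepsilon_S$ and $\varepsilon_T$. Then
$$d_{\rm JS}(\mathcal D_S^L,\mathcal D_T^L)\le d_{\rm JS}(\mathcal D_S^Z,\mathcal D_T^Z)+\sqrt{\varepsilon_S}+\sqrt{\varepsilon_T}.$$

Our bound differs from this one in two ways. Since the responses depend on the settings, we regard $(W,Z)$ as the representation. Since $d_{\rm JS}\le1$ and we want to count many bits, we use relative entropy.

Given a local model, let the source domain $\mathcal D_S$ be the joint law of $(W,Z)$, and let the target domain $\mathcal D_T$ be the product of its marginals. The same responses are used on both.

**Lemma 2.1.** For any local model and any label $L$ computed, possibly at random, from $(X,Y,A,B)$,
$$I(W;Z)\ge D(\mathcal D_S^L\,\|\,\mathcal D_T^L).$$
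In particular, a model that passes a test of classical value $\omega$ with probability $p$ has $I(W;Z)\ge p\log(1/\omega)-1$.

The second statement is a form of Fano's inequality. The lemma is useful because both label distributions can be controlled without knowing the model. The Born rule fixes the first, and Bell inequalities constrain the second.

## 3 Related Work

Work on measurement dependence has concentrated on qubits. Besides the singlet models above, Hall and Branciard (2020) showed that maximal CHSH violation costs about 0.046 bits. They also considered models with additional causal restrictions, to which our lower bounds apply as well.

Van Dam et al. (2005) defined the statistical strength of an experiment as its average relative entropy from the closest invariant model. Its agreement with a mutual information cost was shown, in the language of contextuality, by Grudka et al. (2014). Acín et al. (2005) found strong tests whose optimal states are not maximally entangled.

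Another line of work maximizes the ratio of quantum to classical value. This ratio can be large for states of small entanglement entropy (Junge and Palazuelos, 2011), so it does not determine the cost. Buhrman et al. (2012) obtained a nearly optimal ratio from the game of Khot and Vishnoi (2005), with a quantum value that tends to zero. Araújo et al. (2020) studied tests whose quantum value is near one and whose classical value is near zero.

Our main test keeps the coset structure and hypercontractive analysis of the Khot–Vishnoi game, and changes its noise and its acceptance rule. Replacing independent noise by structured noise with similar eigenvalues is also the idea behind the short code of Barak et al. (2015).

If communication replaces measurement dependence, the price of $n$ singlets is exponential in $n$ (Brassard et al., 1999). See Castellano et al. (2026) for recent results on that model.

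## 4 Theoretical Analysis

Our main result is the following.

**Theorem 4.1.** There is an absolute constant $c$ such that every bipartite pure state $\psi$, with $E=E(\psi)$, satisfies
$$E-c\log^2(E+3)\le C(\psi)\le E,$$
$$\frac E6-c\log^2(E+3)\le C_{\rm ind}(\psi)\le\frac E2.$$
The lower bounds use only projective measurements. In particular,
$$\lim_{N\to\infty}\frac1N\,C(\psi^{\otimes N})=E(\psi).$$

We begin with an elementary test that has independent settings. We then give the upper bounds, followed by the optimal lower bound. Proofs omitted from this section are in Appendix A.

### 4.1 A Simple Test with a Large Label Shift

The following test extends the magic square (Mermin, 1990) to larger fields. Its measurements resemble those of the hidden matching game (Buhrman et al., 2012), and its analysis counts incidences as in Bavarian and Shor (2015).

Let $n\ge2$ and $q=2^{\lfloor n/2\rfloor}$, ignoring one singlet if $n$ is odd. Index each party's standard basis by $\mathbb F_q^2$, and write $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The settings $x,y\in\mathbb F_q$ are independent and uniform. The parties measure in the real orthonormal bases
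$$\alpha_{a_1a_2}=\frac1q\sum_{u_1,u_2}\chi(xu_1u_2+a_1u_1+a_2u_2)|u_1,u_2\rangle,\qquad \beta_{b_1b_2}=\frac1{\sqrt q}\sum_t\chi(b_1t)|t,yt+b_2\rangle.$$
They pass if
$$a_1+a_2y+b_1+b_2x=\sqrt{xy}.\tag{1}$$

Square roots in $\mathbb F_q$ exist and are unique, and $\chi(xyt^2)=\chi(\sqrt{xy}\,t)$. Hence $\langle\alpha_{a_1a_2},\beta_{b_1b_2}\rangle$ is proportional to
$$\sum_t\chi\big((\sqrt{xy}+a_1+a_2y+b_1+b_2x)\,t\big),$$
which vanishes unless (1) holds. On a maximally entangled state the outcome probabilities are proportional to the squares of these inner products. So $\Phi_n$ always passes.

Now fix deterministic responses. Suppose they pass on all nine pairs formed from distinct $x_1,x_2,x_3$ and distinct $y_1,y_2,y_3$. Put $\kappa_i=\sum_{j\ne i}x_j$. In characteristic two,
$$\sum_i\kappa_i=\sum_i\kappa_ix_i=0,\qquad\sum_i\kappa_i\sqrt{x_i}=\prod_{i<j}(\sqrt{x_i}+\sqrt{x_j})\ne0.$$
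Define $\kappa'_j$ from the $y_j$ in the same way. Multiply (1) at $(x_i,y_j)$ by $\kappa_i\kappa'_j$ and sum over $i,j$. The left side vanishes and the right side does not, a contradiction.

Thus any three values of $x$ pass together with at most two values of $y$. If $N_y$ is the number of $x$ that pass with $y$, then $\sum_y\binom{N_y}3\le2\binom q3$. By convexity, the mean $\bar N$ of the $N_y$ satisfies $q(\bar N-2)_+^3\le2q^3$. The pass probability is therefore $\bar N/q\le4q^{-1/3}$. We have proved:

**Lemma 4.1.** For every $n\ge2$ there is a projective test with independent settings that $\Phi_n$ always passes and that has $\omega\le2^{3-n/6}$.

### 4.2 An Entropic Upper Bound

Lemma 2.1 has a converse when the label is the entire record $(X,Y,A,B)$.

**Lemma 4.2 (cf. Grudka et al., 2014).** The cost of an experiment equals
$$\inf_Q\ \mathbb E\,D(P_{XY}\|Q_{XY}),$$
where $Q$ ranges over the outcome distributions of invariant models.

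The right side is the statistical strength, so Theorem 4.1 applies to that quantity too. Separable states have invariant models, which leads to the next theorem. Its first part is a standard consequence of data processing. To our knowledge, its second part is new.

**Theorem 4.2.**

1. For every pure state, $C(\psi)\le E(\psi)$.
2. For every state $\rho$ with reduced state $\rho_B$, $C_{\rm ind}(\rho)\le\frac12H(\rho_B)$.

**Remark.** Part 2 balances two explanations. If Bob's measurement reveals little about Alice's outcome, independent outcomes explain the data well. If it reveals much, the source can perform a typical measurement of Bob's in advance and prepare a new system for him. This second explanation uses independence, because the source must pick that measurement without knowing Alice's setting.

### 4.3 An Information-Theoretic Lower Bound

To match the upper bound through Lemma 2.1, we need a test with $p$ close to $1$ and $\omega$ close to $2^{-n}$ at the same time.

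Fix $n\ge2$. Let $d=2^n$, $U=\mathbb F_2^n$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $s\in U$, define $\chi_s(u)=(-1)^{s\cdot u}$, and define $e_s\in\mathbb T^U$ by $e_s(u)=\pi(s\cdot u)$. Then $e^{ie_s}=\chi_s$ and $e_s+e_t=e_{s+t}$. Set
$$\eta=\frac1{4n^2},\qquad K=8n^3,\qquad\tau=\lceil3\log n\rceil,\qquad m=\tau K^2.$$

**The test.** Draw the following independently:

- $x\in\mathbb T^U$ and $r,s_1,\dots,s_m\in U$, all uniform;
- $g_1,\dots,g_m\sim N(0,K^{-2})$;
- $\xi(u)\sim N(0,\eta)$ for each $u\in U$.

Alice's setting is $x$. Bob's setting is
$$y=x+\nu+e_r,\qquad\text{where}\quad\nu=\sum_{j=1}^mg_j\chi_{s_j}+\xi.$$
They measure in the orthonormal bases
$$\alpha_a=\frac1{\sqrt d}\sum_ue^{ix(u)}\chi_a(u)|u\rangle,\qquad\beta_b=\frac1{\sqrt d}\sum_ue^{-iy(u)}\chi_b(u)|u\rangle\qquad(a,b\in U).$$
Write $s_J=\sum_{j\in J}s_j$. They pass if
$$a+b+r\in\Lambda:=\{s_J: J\subseteq[m],\ |J|\le6\tau\}.$$

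The noise $\nu$ consists of many small rotations. In the quantum strategy each rotation occasionally shifts $a+b$ by $s_j$. Only about $\tau$ of them do so, and the rule allows for these shifts.

**Lemma 4.3.** The state $\Phi_n$ fails with probability strictly less than $1/n^2$.

Against classical players, the rotations damp low frequencies as strong independent noise would. The weak noise $\xi$ removes the high frequencies.

**Lemma 4.4.** For all measurable $a,b:\mathbb T^U\to U$ and every fixed $J\subseteq[m]$,
$$\Pr[a(x)+b(y)+r=s_J]\le5/d.$$

A union bound over $J$, followed by rounding the settings to a finite grid, gives the test we need.

**Theorem 4.3.** For every $n\ge2$ there is a projective test that $\Phi_n$ passes with probability at least $1-1/n^2$ and that has $\omega\le2^{-n+O(\log^2n)}$.

**Comparison with the Khot–Vishnoi game.** At noise rate $\gamma\le1/2$, Buhrman et al. (2012) prove a quantum value of at least $(1-2\gamma)^2$ and a classical value of at most $2^{-n\gamma/(1-\gamma)}$. Lemma 2.1 then gives the rate $\max_{\gamma\le1/2}(1-2\gamma)^2\gamma/(1-\gamma)\approx0.09$. Theorem 4.3 removes the tradeoff between the two values. Its leading exponent is optimal: the projector onto $\Phi_n$ is at most $2^n$ times a separable state, so every test on $\Phi_n$ has $\omega\ge2^{-n}p$.

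As in Theorem 2.1, the argument tolerates error. Here the resulting tradeoff between invariance and accuracy is tight to leading order.

**Corollary 4.1.** Let $n\ge2$ and $\delta\in[0,1]$. Each of the following lies between $(1-\delta)n-O(\log^2n)$ and $(1-\delta)n$:

1. the supremum of the cost over experiments on $\Phi_n$, when models may deviate from the Born distribution by $\delta$ in average total variation;
2. $C\big((1-\delta)|\Phi_n\rangle\langle\Phi_n|+\delta\sigma\big)$, for any separable state $\sigma$.

Finally, we pass from singlets to an arbitrary pure state. We cut its Schmidt spectrum into nearly flat blocks, in the spirit of entanglement concentration (Bennett et al., 1996).

**Lemma 4.5.** Fix $\theta\in(0,1]$ and $c_0\ge0$. Suppose that for each $n\ge2$ there is a projective test $T_n$ that $\Phi_n$ fails with probability at most $1/n^2$ and that has classical value $\omega_n\le2^{-\theta n+c_0\log^2n}$. Then every pure state of entanglement entropy $E$ has a projective experiment of cost at least
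$$\theta E-O(\log^2(E+3)),$$
where the constant depends only on $c_0$. If all $T_n$ have independent settings, so does this experiment.

Theorem 4.1 now follows. Its upper bounds are Theorem 4.2. Its lower bounds come from Lemma 4.5, applied to Theorem 4.3 with $\theta=1$ and to Lemma 4.1 with $\theta=1/6$.

## 5 Conclusion and Future Work

We have shown that the measurement dependence needed to explain a pure state equals its entanglement entropy, up to a polylogarithmic term. Consequently, a less entangled pure state can exceed a more entangled one in statistical strength only by such a term. The constants in Theorem 4.3 are large, and we do not propose it as a practical test.

Three questions remain. The rate for independent settings lies in $[1/6,1/2]$, and we do not know its value. The second-order term may be smaller than $\log^2E$. For mixed states beyond those of Corollary 4.1, the asymptotic cost is open.

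## References

- A. Acín, R. Gill, N. Gisin. Optimal Bell tests do not require maximally entangled states. *Phys. Rev. Lett.* 95, 210402, 2005.
- M. Araújo, F. Hirsch, M. T. Quintino. Bell nonlocality with a single shot. *Quantum* 4, 353, 2020.
- B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. *SIAM J. Comput.* 44, 2015.
- J. Barrett, N. Gisin. How much measurement independence is needed to demonstrate nonlocality? *Phys. Rev. Lett.* 106, 100406, 2011.
- M. Bavarian, P. Shor. Information causality, Szemerédi–Trotter and algebraic variants of CHSH. *ITCS*, 2015.
- C. Bennett, H. Bernstein, S. Popescu, B. Schumacher. Concentrating partial entanglement by local operations. *Phys. Rev. A* 53, 2046, 1996.
- G. Brassard, R. Cleve, A. Tapp. Cost of exactly simulating quantum entanglement with classical communication. *Phys. Rev. Lett.* 83, 1874, 1999.
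- H. Buhrman, O. Regev, G. Scarpa, R. de Wolf. Near-optimal and explicit Bell inequality violations. *Theory of Computing* 8, 2012.
- R. Castellano, P. Sekatski, N. Brunner. The cost of classically simulating quantum communication is as high as it could be. arXiv:2610.19060, 2026.
- W. van Dam, R. Gill, P. Grünwald. The statistical strength of nonlocality proofs. *IEEE Trans. Inf. Theory* 51, 2005.
- A. Grudka et al. Quantifying contextuality. *Phys. Rev. Lett.* 112, 120401, 2014.
- M. J. W. Hall. Relaxed Bell inequalities and Kochen–Specker theorems. *Phys. Rev. A* 84, 022102, 2011.
- M. J. W. Hall, C. Branciard. Measurement-dependence cost for Bell nonlocality: causal versus retrocausal models. *Phys. Rev. A* 102, 052228, 2020.
- M. Junge, C. Palazuelos. Large violation of Bell inequalities with low entanglement. *Commun. Math. Phys.* 306, 2011.
- S. Khot, N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *FOCS*, 2005.
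- N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Phys. Rev. Lett.* 65, 3373, 1990.
- A. Méthot, V. Scarani. An anomaly of non-locality. *Quantum Inf. Comput.* 7, 2007.
- D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.* 352, 2017.
- F. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.* 37, 1980.
- H. Zhao, R. Tachet des Combes, K. Zhang, G. J. Gordon. On learning invariant representation for domain adaptation. arXiv:1901.09453, 2019.

## A Missing Proofs

**Proof of Lemma 2.1.** We have $I(W;Z)=D(\mathcal D_S\|\mathcal D_T)$, and the same channel maps $(W,Z)$ to $L$ on both domains. Data processing gives the first claim.

For the second, let $L$ be the result of the test. The target domain is an invariant model, so it passes with some probability $\omega'\le\omega$. The binary relative entropy of $p$ from $\omega'$ is at least $p\log(1/\omega')-1$, since binary entropy is at most one. ∎

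**Proof of Lemma 4.2.** Given an exact model, apply Lemma 2.1 with $L=(X,Y,A,B)$. This gives $I(W;Z)\ge\mathbb E\,D(P_{XY}\|Q_{XY})$, where $Q$ is the outcome distribution on the target domain.

Conversely, take an invariant model with $Z\sim\mu$ and outcome distribution $Q$ for which the average divergence is finite. Keep its responses. Under settings $(x,y)$, give $Z$ the law $\mu_{xy}$ defined by
$$\frac{d\mu_{xy}}{d\mu}(z)=\frac{P_{xy}(h_A(x,z),h_B(y,z))}{Q_{xy}(h_A(x,z),h_B(y,z))}.$$
The new model is exact, and
$$I(W;Z)\le\mathbb E\,D(\mu_{XY}\|\mu)=\mathbb E\,D(P_{XY}\|Q_{XY}).\qquad∎$$

**Proof of Theorem 4.2.** *Part 1.* The state $\sigma=\sum_u\lambda_u|uu\rangle\langle uu|$ is separable, so its outcome distribution $Q$ comes from an invariant model. Quantum data processing gives $D(P_{xy}\|Q_{xy})\le D(\psi\|\sigma)=E(\psi)$ for all $x,y$. Now apply Lemma 4.2. The resulting model does not depend on the distribution of the settings.

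*Part 2.* Fix an experiment with independent settings. Let $i(x,y)$ be the mutual information between the outcomes under $P_{xy}$, and let $\bar\imath=\mathbb E\,i(X,Y)$. The product $p(a|x)p(b|y)$ of the outcome marginals comes from an invariant model. By Lemma 4.2, the cost is at most $\bar\imath$.

For a second bound, let $\mathcal N_y$ be the quantum-to-classical channel of Bob's measurement $y$. Let $\varphi_{xa}$ be his state conditioned on Alice's outcome $a$ under setting $x$. Then $\sum_ap(a|x)\varphi_{xa}=\rho_B$.

Fix a setting $y'$, and let $\mathcal R$ be the recovery channel of Lemma B.2 for $(\rho_B,\mathcal N_{y'})$. The state $(\mathrm{id}\otimes\mathcal R\mathcal N_{y'})(\rho)$ is separable, because Bob's system passes through a classical register. Its outcome distribution $Q$ satisfies, for all $x,y$,
$$\begin{aligned}D(P_{xy}\|Q_{xy})&=\sum_ap(a|x)\,D(\mathcal N_y\varphi_{xa}\,\|\,\mathcal N_y\mathcal R\mathcal N_{y'}\varphi_{xa})\\&\le\sum_ap(a|x)\big[D(\varphi_{xa}\|\rho_B)-D(\mathcal N_{y'}\varphi_{xa}\|\mathcal N_{y'}\rho_B)\big]\\&=H(\rho_B)-\sum_ap(a|x)H(\varphi_{xa})-i(x,y').\end{aligned}$$
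So the cost is at most $H(\rho_B)-\mathbb E\,i(X,y')$ for every $y'$. Average over $y'$ with the law of $Y$. By independence, the result is $H(\rho_B)-\bar\imath$. The two bounds sum to $H(\rho_B)$, which proves the claim. ∎

**Proof of Lemma 4.3.** Put $z=e^{i\nu}$ and $\hat z(w)=\mathbb E_u\,z(u)\chi_w(u)$, with $u$ uniform on $U$. Norms in this proof are those of $L^2(U)$ under the uniform distribution. The amplitude of the outcome $(a,b)$ is
$$d^{-3/2}\sum_ue^{i(y-x)(u)}\chi_{a+b}(u)=d^{-1/2}\,\hat z(a+b+r).$$
Hence $a+b+r$ has distribution $|\hat z|^2$. By Parseval's identity, the failure probability is at most $\mathbb E\|z-z'\|^2$ for any $z'$ whose Fourier support lies in $\Lambda$.

Let
$$z_0=e^{i(\nu-\xi)}=\prod_{j=1}^m(\cos g_j+i\chi_{s_j}\sin g_j)=\sum_Jc_J\chi_{s_J},\qquad c_J=\prod_{j\in J}i\sin g_j\prod_{j\notin J}\cos g_j,$$
and take $z'=\sum_{|J|\le6\tau}c_J\chi_{s_J}$. Since $|e^{i\xi}-1|\le|\xi|$, we have $\mathbb E\|z-z_0\|^2\le\eta$.

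For $J\ne J'$, the product $c_J\overline{c_{J'}}$ is odd in some $g_j$, so it has mean zero. The $g_j$ are independent of the $s_j$. Therefore
$$\mathbb E\|z_0-z'\|^2=\sum_{|J|>6\tau}\mathbb E|c_J|^2=\Pr[\mathrm{Bin}(m,p_0)>6\tau],$$
where $p_0=\mathbb E\sin^2g_1\le K^{-2}$. As $mp_0\le\tau$, this is at most
$$\binom m{6\tau}p_0^{6\tau}\le(e/6)^{6\tau}\le2^{-6\tau}\le n^{-18}.$$
The triangle inequality gives $\mathbb E\|z-z'\|^2\le\big(\frac1{2n}+n^{-9}\big)^2<1/n^2$. ∎

**Proof of Lemma 4.4.** *Step 1: reduction to functions of small mean.* Define $f,f':\mathbb T^U\to[0,1]$ by
$$f(v)=\frac1d\sum_{s\in U}\mathbb I[a(v+e_s)=s],\qquad f'(v)=\frac1d\sum_{t\in U}\mathbb I[b(v+e_t)=t].$$
Both have mean $1/d$ by translation invariance. Hence their $L^p$ norms are at most $d^{-1/p}$ for $p\ge1$.

Let $\zeta=\nu+e_{s_J}$. Split the event in the lemma according to the value $s$ of $a(x)$. For each fixed $s$, substitute $v=x+e_s$ and $t=s+r+s_J$. Conditioned on the $g_j$, the $s_j$ and $\xi$, the variables $v$ and $t$ are independent and uniform. Moreover $x=v+e_s$ and $y=v+\zeta+e_t$. Thus
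$$\begin{aligned}\Pr[a(x)+b(y)+r=s_J]&=\sum_s\Pr[a(v+e_s)=s,\ b(v+\zeta+e_t)=t]\\&=d\;\mathbb E[f(v)f'(v+\zeta)].\end{aligned}\tag{2}$$

*Step 2: the spectrum of the noise.* For $k\in\mathbb Z^U$, write $\langle k,v\rangle=\sum_uk(u)v(u)$, and let $\|k\|_1$ and $\|k\|_2$ be the unnormalized norms. We claim that
$$\big|\mathbb E\,e^{i\langle k,\zeta\rangle}\big|\le n^{-\|k\|_1}+1/d.\tag{3}$$
Condition on the $s_j$ and integrate the Gaussian variables. The term $e_{s_J}$ contributes only a factor of modulus one. Taking absolute values and then averaging over the $s_j$ gives
$$\big|\mathbb E\,e^{i\langle k,\zeta\rangle}\big|\le e^{-\eta\|k\|_2^2/2}\Big(\mathbb E_s\,e^{-\langle k,\chi_s\rangle^2/(2K^2)}\Big)^m.$$

If $\|k\|_2^2\ge K$, the first factor is at most $e^{-n}\le1/d$.

Otherwise, since $k$ has integer entries, $|\langle k,\chi_s\rangle|\le\|k\|_1\le\|k\|_2^2<K$. We have $e^{-w/2}\le1-w/3$ for $w\in[0,1]$, and $\mathbb E_s\langle k,\chi_s\rangle^2=\|k\|_2^2$. So the second factor is at most
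$$\Big(1-\frac{\|k\|_2^2}{3K^2}\Big)^m\le e^{-\tau\|k\|_2^2/3}\le n^{-\|k\|_1}.$$
This proves (3).

*Step 3: hypercontractivity.* Expand $f$ and $f'$ in Fourier series on $\mathbb T^U$. Apply (3), the Cauchy–Schwarz inequality, and Lemma B.1 with $\gamma=1/n$:
$$\begin{aligned}\mathbb E[f(v)f'(v+\zeta)]&\le\sum_k\big(n^{-\|k\|_1}+1/d\big)\,|\hat f(k)|\,|\hat f'(k)|\\&\le\|f\|_{1+1/n}\|f'\|_{1+1/n}+\frac1d\|f\|_2\|f'\|_2\\&\le d^{-2+2/(n+1)}+d^{-2}\le5d^{-2}.\end{aligned}$$
The last step uses $d=2^n$. Substituting into (2) completes the proof. ∎

**Proof of Theorem 4.3.** At most $(m+1)^{6\tau}$ sets $J$ have $|J|\le6\tau$. By Lemma 4.4,
$$\omega\le5(m+1)^{6\tau}2^{-n}=2^{-n+O(\log^2n)}.$$

To make the setting sets finite, round each coordinate of $x$ and $y$ to a multiple of $2\pi/M$. A classical strategy for the rounded settings is also a strategy for the original ones, so the bound on $\omega$ persists. The Born probabilities converge uniformly as $M\to\infty$. Since the inequality in Lemma 4.3 is strict, it holds for some finite $M$.

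Finally, let the acceptance rule draw $(r,s_1,\dots,s_m)$ from their conditional law given the rounded settings. This makes it a randomized function of $(X,Y,A,B)$ and changes neither pass probability. ∎

**Proof of Corollary 4.1.** In both cases, a valid model passes the test of Theorem 4.3 with probability at least $1-\delta-1/n^2$. Lemma 2.1 gives the lower bound.

For the upper bound, include in $Z$ a coin that is independent of $W$. With probability $1-\delta$, run the exact model for $\Phi_n$ from Theorem 4.2. Otherwise run an invariant model, which is arbitrary in case 1 and reproduces $\sigma$ in case 2. The mutual information is at most $(1-\delta)n$. ∎

**Proof of Lemma 4.5.** *Step 1: the experiment.* Order the Schmidt weights as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Note that $\lambda_u\le1/u$. For $k\ge0$, let level $k$ be the set $\{2^k,\dots,2^{k+1}-1\}$, and put
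$$m_k=\lceil3\log(k+1)\rceil,\qquad n_k=k-m_k.$$
Call level $k$ *active* if $n_k\ge2$. All but finitely many levels are active. Cut each active level into $2^{m_k}$ consecutive blocks of size $2^{n_k}$. Call a block *usable* if all its weights are positive.

For each usable block, independently draw a pair of settings for $T_{n_k}$, where $k$ is its level. Each party receives its own list of settings. It measures which usable block, if any, contains its Schmidt index, and then performs the measurement for that block. This is a projective measurement. If each $T_n$ has independent settings, the two lists are independent.

Define the label to be $L=\mathcal B$ if both parties report block $\mathcal B$ and pass its test, and $L=\bot$ otherwise. For active $k$, set
$$G_k=\max\big\{0,\ \theta n_k-c_0\log^2n_k-m_k-\log((k+1)(k+2))\big\},$$
and set $G_k=0$ for the other levels. Let the score $G(L)$ be $G_k$ when $L$ is a block of level $k$, and $0$ when $L=\bot$. Fix any exact model.

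*Step 2: the target domain.* Let $\mathcal B$ be a usable block of level $k$. Conditioned on $Z$ and on the settings of all other blocks, the responses give a classical strategy for the test of $\mathcal B$. Here a party that does not report $\mathcal B$ is assigned an arbitrary outcome. Hence $\Pr_T[L=\mathcal B]\le\omega_{n_k}$, and
$$\mathbb E_T\,2^{G(L)}\le1+\sum_{k:\,G_k>0}2^{m_k}\omega_{n_k}2^{G_k}\le1+\sum_{k\ge0}\frac1{(k+1)(k+2)}=2.$$
Lemmas 2.1 and B.3 now give
$$I(W;Z)\ge\mathbb E_S\,G(L)-1.\tag{4}$$

*Step 3: the source domain.* Let $\mathcal B$ be any block of an active level $k$. Let $p_{\mathcal B}$ be its total weight, and let $\lambda^+$ and $\lambda^-$ be its first and last weights. Put $\Delta_{\mathcal B}=2^{n_k}(\lambda^+-\lambda^-)$. We claim that
$$\Pr{}_S[L=\mathcal B]\ge p_{\mathcal B}-2p_{\mathcal B}/n_k^2-2\Delta_{\mathcal B}.\tag{5}$$

If $\mathcal B$ is not usable, then $\lambda^-=0$ and $p_{\mathcal B}\le\Delta_{\mathcal B}$, so (5) is trivial. Otherwise, write the component of $\psi$ in this block as
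$$\psi_{\mathcal B}=\sqrt{2^{n_k}\lambda^-}\;\Phi_{n_k}+\phi,\qquad\|\phi\|^2=\sum_{u\in\mathcal B}\big(\sqrt{\lambda_u}-\sqrt{\lambda^-}\big)^2\le\Delta_{\mathcal B}.$$
Let $F$ be the operator that represents failure of $T_{n_k}$, averaged over settings, so that $0\le F\le\mathbb 1$. Since $2^{n_k}\lambda^-\le p_{\mathcal B}$, the triangle inequality gives
$$\|F^{1/2}\psi_{\mathcal B}\|\le\sqrt{p_{\mathcal B}}/n_k+\sqrt{\Delta_{\mathcal B}}.$$
As $\Pr_S[L=\mathcal B]=p_{\mathcal B}-\|F^{1/2}\psi_{\mathcal B}\|^2$, this proves (5).

By monotonicity of the weights, the sum of $\Delta_{\mathcal B}$ over level $k$ is at most $2^{n_k}\lambda_{2^k}\le2^{-m_k}\le(k+1)^{-3}$. Let $\ell$ be the level of an index drawn from $\lambda$. On active levels $G_k\le n_k\le k$ and $n_k\ge2$, so (5) yields
$$\mathbb E_S\,G(L)\ge\mathbb E\,G_\ell-1-2\sum_{k\ge0}\frac k{(k+1)^3}\ge\mathbb E\,G_\ell-2.\tag{6}$$

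*Step 4: comparison with the entropy.* For all $k$, we have $G_k\ge\theta k-c_1\log^2(k+3)$, where $c_1$ depends only on $c_0$. An index $u$ at level $k$ satisfies $2^k\le u\le1/\lambda_u$, so $\mathbb E\,\ell\le E$.

Level $k$ contains $2^k$ indices, and the geometric distribution maximizes entropy among laws on the nonnegative integers with a given mean. Hence
$$E\le\mathbb E\,\ell+H(\ell)\le\mathbb E\,\ell+\log\big(e(E+1)\big).$$
The function $t\mapsto\log^2(t+3)$ is increasing and concave on $[0,\infty)$. By Jensen's inequality,
$$\mathbb E\,G_\ell\ge\theta E-\log\big(e(E+1)\big)-c_1\log^2(E+3).$$
Combining this with (4) and (6) proves the lemma. ∎

## B Technical Tools

The first tool is the hypercontractivity of the Poisson kernel. It is proved on the circle in the cited paper, and it extends to products by the usual tensorization through Minkowski's inequality.

**Lemma B.1 (Weissler, 1980).** For $\gamma\in(0,1]$ and $f\in L^2(\mathbb T^d)$ under the uniform probability measure,
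$$\sum_{k\in\mathbb Z^d}\gamma^{\|k\|_1}|\hat f(k)|^2\le\|f\|_{1+\gamma}^2.$$

The second is the data processing inequality with a remainder term.

**Lemma B.2 (Sutter et al., 2017).** For every state $\sigma$ and quantum channel $\mathcal N$, there is a channel $\mathcal R$, depending only on $\sigma$ and $\mathcal N$, with the following property. For every state $\varphi$ supported within the support of $\sigma$, and every measurement channel $\mathcal M$,
$$D(\mathcal M\varphi\,\|\,\mathcal M\mathcal R\mathcal N\varphi)\le D(\varphi\|\sigma)-D(\mathcal N\varphi\|\mathcal N\sigma).$$

**Lemma B.3 (Donsker–Varadhan inequality).** For distributions $P,Q$ on a finite set and any real function $G$ on that set,
$$D(P\|Q)\ge\mathbb E_P\,G-\log\mathbb E_Q\,2^G.$$
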